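# Cost-Sensitive Positive and Unlabeled Learning of Arbitrarily Rare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and Unlabeled learning (PU learning) is often used to find a rare class, and its output is judged by the F-measure. However, efficient learners that tolerate arbitrary labels control the error only up to an additive term, which must be pushed below the class prior $\pi$ before it says anything about the F-measure. This paper determines, for polynomial classifiers and Gaussian features, when this price of imbalance can be avoided. We give a cost-sensitive algorithm whose F-measure is within any fixed $\varepsilon$ of the best quadratic classifier, with no assumption on the labels. Its number of positive examples is polynomial in the dimension $d$ and independent of $\pi$. Its number of unlabeled examples and its running time are polynomial in $d$ and $\log(1/\pi)$. It also competes with every Boolean function of a fixed number of halfspaces. We then prove that degree two is the limit. Under the subexponential hardness of learning parity with noise, no learner with these resources reaches F-measure $\varepsilon$, even when a cubic classifier reaches $1-\varepsilon$.

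**Keywords:** PU learning, class imbalance, cost-sensitive learning, F-measure, agnostic learning

## 1. Introduction

PU learning builds a classifier from a sample of the positive class and a sample of the whole population. In fraud or outlier detection, the positive class is a tiny fraction $\pi$ of that population. Chen, Gong and Yang [1] addressed this situation with a convex kernel method that weights the two kinds of error differently. They measured success by the F-measure, proved a bound on the classification error, and left the automatic choice of the costs open. Their work raises a basic question: *can an efficient PU learner attain nearly the best F-measure, however rare the positive class is?*

Existing guarantees fall into three categories. The first is statistical [2, 5, 6]. It bounds the sample size of risk minimization, but does not find the best classifier efficiently. The second consists of efficient agnostic learners [8–12]. Their guarantees contain an additive error. Since the all-negative classifier already has error $\pi$, making these guarantees meaningful costs time at least $1/\pi$. The third category learns from positive examples and handles exponentially rare classes [13, 14], but it assumes noiseless labels.

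We answer the question for polynomial classifiers when the population is Gaussian and the labels are arbitrary. If a classifier has a nontrivial F-measure, its true positives make up a constant fraction of the population inside it. For a quadratic classifier, we show that these points form at most two pieces, each resembling some other Gaussian. Our algorithm, "**L**ocalized **C**ost-**S**ensitive **PU** learning" (LCSPU), finds these Gaussians and solves a convex cost-sensitive problem in their coordinates. The contributions are as follows:

- For every fixed $\varepsilon$, LCSPU comes within $\varepsilon$ of the best F-measure of any quadratic classifier, or of any function of a fixed number of halfspaces. It uses $d^{O(1)}$ positive examples, and $(d\log(2/\pi))^{O(1)}$ unlabeled examples and operations. It chooses the costs itself (Theorem 8).
- For cubic classifiers, even F-measure $\varepsilon$ against an optimum of $1-\varepsilon$ is out of reach with these resources, under a standard cryptographic assumption (Theorem 11).

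Section 2 reviews related work. Section 3 introduces the algorithm, and Section 4 gives its optimization routines. Section 5 proves the two theorems, and Section 6 concludes.

## 2. Related Work

### 2.1. PU Learning

Unbiased and non-negative risk estimators [2, 3] underlie many PU methods, including those for imbalanced data [1, 4]. Mansouri and Ben-David [5] give finite sample bounds for the classification error.

The closest work is that of Canonne, De and Servedio [14], which extends [13]. Their learner sees a Gaussian conditioned on an unknown polynomial inequality, without noise, and must learn this distribution. They give an algorithm for degree two and a hardness result for degree four. We study classification, and most positive examples may lie outside the best classifier. Our hardness result starts at degree three, so no degree is left open.

### 2.2. Imbalanced Data Learning

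Aghbalou et al. [6] bound the balanced risk in terms of the size of the minority class. Parambath et al. [7] reduce F-measure maximization to a search over costs, and we use their reduction. Under a Gaussian marginal, polynomial regression [8] learns classifiers of any fixed degree to additive error $\eta$ in time $d^{\tilde O(1/\eta^2)}$ [9]. Thus nothing separates degrees two and three when the classes are balanced. Multiplicative approximations are known for halfspaces [10, 12] and for functions of halfspaces [11]. They retain an additive term, and need about $1/\pi$ draws to see one positive example.

Several of our tools come from robust statistics. Producing a short list of candidates is list-decodable estimation [15], which Ivkov and Kothari [17] solved for Gaussian inliers. Our inliers may instead be an adversarially chosen part of a thin curved shell. We adapt the leading-eigenspace argument of [16], list reduction as in [18], the gradient subspace of [19], and the combination of outlier removal with one-sided polynomials from [20]. The hardness proof uses Daniely's low-degree representation of parity [21]. The use of cubic forms on the sphere to encode discrete problems goes back to Nesterov [22].

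## 3. The Proposed Algorithm

### 3.1. Problem Setting

Let $U$ be the marginal distribution on $\mathbb R^d$, $d\ge2$. Let $P$ be the distribution of the positive class and $\pi$ its prior, which is known, as in [1]. Arbitrary labels mean that the only constraint is $\pi P\le U$. We write $R(f)=\int f\,dR$ for a measure $R$, and $|R|$ for its mass. A classifier is identified with the set $h$ that it labels positive. Its F-measure is

$$F(h)=\frac{2P(h)}{1+U(h)/\pi}.\tag{1}$$

Fix $k\ge2$ and a small $\varepsilon$ with $1/\varepsilon$ an integer. Let $\mathcal H$ consist of all sets $\{q\ge0\}$ with $q$ quadratic (of degree at most two), together with all Boolean functions of $k$ halfspaces. Constants, including exponents written $O(1)$, depend only on $\varepsilon$ and $k$. Unnamed constants $c,C$ may change from line to line, and $O(\varepsilon)$ hides an absolute factor. Put

$$\alpha=\varepsilon/2^k,\qquad m=\lceil4/\alpha\rceil,\qquad \alpha'=\alpha/(4m).$$

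We count real arithmetic operations, allowing exponentials, logarithms, eigendecompositions and Gaussian sampling.

Until Section 5.2, $U$ is the standard Gaussian $\gamma$, and $P$ is any measure with $|P|\le1$ and $P\le\gamma/\pi$. For $\sigma\in[0,1]$, let $P_\sigma$ be the image of $P\otimes\gamma$ under $(x,z)\mapsto\sqrt{1-\sigma^2}\,x+\sigma z$. The algorithm accesses $P$ by *queries*, which return $P_\sigma(g)$ within $d^{-C}$ for a sufficiently large $C$. Here $|g|\le1$, and $g$ is piecewise polynomial, with pieces defined by boundedly many polynomial inequalities. All degrees are bounded.

Write $\|\cdot\|_G$ for the $L^2$ norm under a Gaussian $G$. We use four standard facts.

- **(G1)** If $\deg p=D$ and $r\ge2$, then $\|p\|_{L^r(G)}\le(r-1)^{D/2}\|p\|_G$ [23]. Consequently, a mean-zero quadratic with standard deviation $s$ is at least $cs$ with probability at least $c$.
- **(G2)** A nonzero quadratic satisfies $G(|p|\le u\|p\|_G)\le C\sqrt u$ [24].
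- **(G3)** Under $\gamma$, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and $\mathbb E|f-\mathbb Ef|\le2\mathbb E|\nabla f|$ [25]. Also $\mathbb E|\nabla p|^2\le D\|p\|^2$ if $\deg p=D$.
- **(G4)** An isotropic log-concave density in dimension at most $k$ is bounded by a constant [26].

### 3.2. Local Gaussian Models

For a Gaussian $G$, put $\ell_G=\log(dG/d\gamma)$ and $M_G=\mathbb E_G[\bar x\bar x^\top]$, where $\bar x=(1,x)$. We use the affine-invariant metric [27]

$$\operatorname{dist}(G,G')=\big\|\log(M_G^{-1/2}M_{G'}M_G^{-1/2})\big\|_F.$$

To *whiten* $G$ is to change coordinates so that it becomes standard. Whitening shows that, for symmetric $E$,

$$\operatorname{Var}_G(\bar x^\top E\bar x)\le2\|M_G\|_{\rm op}^2\|E\|_F^2.\tag{2}$$

**Definition 1.** A measure $Q$ of mass at most one is *$C$-tame for $G$* if

- **(T1)** $Q(p^2)\le C^{D+1}\|p\|_G^2$ for every $D$ and every polynomial $p$ of degree $D$;
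- **(T2)** $Q(|a|\le\|a\|_G/C)\le\alpha'$ for every nonzero affine $a$.

Given (T1), it suffices, up to a change of $C$, to check (T2) for nonconstant $a$ with the standard deviation in place of the norm. Indeed, if the standard deviation is much smaller than the norm, (T1) keeps $a$ near its mean.

**Lemma 2.** *(a) If $\operatorname{dist}(G,G')\le t$, then $\|p\|_{G'}^2\le C_t^{\deg p+1}\|p\|_G^2$ and $\|\ell_G-\ell_{G'}\|_G\le C_t$. Hence tameness passes from $G$ to $G'$ with a new constant.*

*(b) If $Q$ is $C$-tame for $G$, then $Q_\sigma$ is $C_0$-tame for $G_\sigma$, with $C_0$ independent of $\sigma$.*

*Proof.* (a) Whiten $G$. Then $M=M_{G'}$ has spectrum in $[e^{-t},e^t]$ and $\|M-I\|_F\le te^t$. Therefore

$$\log(dG'/dG)=\tfrac12\bar x^\top(I-M^{-1})\bar x-\tfrac12\log\det M$$

has bounded mean and variance. If $t$ is below an absolute constant, a Gaussian integral gives $\|dG'/dG\|_G\le2$. Cauchy–Schwarz and (G1) then give $\|p\|_{G'}^2\le2\cdot3^{\deg p}\|p\|_G^2$. For general $t$, traverse the segment from $I$ to $M$ in boundedly many such steps.

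(b) For (T1), fix $z$, apply (T1) in $x$, and average. For (T2), either $x$ or $z$ contributes at least half of the variance of $a$. In the first case fix $z$ and apply (T2). In the second, fix $x$ and use the bounded Gaussian density. □

### 3.3. Cost-Sensitive PU Classification

Section 4 produces a list of fewer than $m$ Gaussians, each with a weight function $w_G:\mathbb R^d\to[0,1]$. A *bin* of $G$ is a set $\{i\Delta\le\ell_G<(i+1)\Delta\}$ with $i\in\mathbb Z$. We keep the bins that have estimated $P$-mass at least $\beta_0$ and on which

$$|\ell_G-\log(1/\pi)|\le\log(A_0\log(2/\pi)).\tag{3}$$

The decision functions are

$$f=\sum_G\ \sum_{B\text{ kept}}w_G\,\mathbf 1_B\,p_{G,B},\qquad \deg p_{G,B}\le D,\quad\|p_{G,B}\|_G\le A_1.\tag{4}$$

The constants $\Delta,\beta_0,A_0,D,A_1$ are fixed in Section 5.1. For $\tau\in[0,1]$ we solve the concave maximization problem

$$\max_f\ P(\min\{f,1\})-\frac\tau\pi\,\gamma(\max\{f,0\}).\tag{5}$$

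For an indicator $f$, the objective equals $1-\tau$ minus $1/\pi$ times the cost-sensitive PU risk of [1], with $c_1=1-\tau$ and $c_{-1}=\tau$.

## 4. Optimization

In this section, $R$ denotes one of the measures $P_\sigma$.

### 4.1. Removing Outliers

Let $\omega(u)=\min\{1,\max\{2-u,0\}\}$.

**Lemma 3.** *Let $\mathcal C\ni0$ be a compact convex set of polynomials of bounded degree, with coefficients at most $d^{O(1)}$, over which linear functionals can be maximized efficiently. Let $X=\{|x|^2\le Cd\}$. With $d^{O(1)}$ queries and operations, we can find $p\in\mathcal C$ such that $T=\mathbf 1_X\omega(p)R$ satisfies $T(q)\le3$ for all $q\in\mathcal C$.*

*Proof.* Let $H=d^{O(1)}$, $H\ge1$, bound the members of $\mathcal C$ on $X$. Start at $p=0$. Estimate the moments of $T$ so that every $T(q)$ is known within $1/2$. If the largest estimate is at most $2$, stop. Otherwise its maximizer has $T(q)\ge3/2$, whereas $T(p)\le1$ because $u\omega(u)\le1$. Replace $p$ by $p+(q-p)/(8H^2)$.

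Since $\omega$ is 1-Lipschitz, this step lowers the potential $\int_X\int_{p(x)}^\infty\omega(u)\,du\,dR(x)$ by at least $1/(32H^2)$. The potential is nonnegative and starts at no more than $3/2$. □

**Lemma 4.** *For every $C$ there is $B\ge1$ with the following property. Given $G$ and any constant $D$, we can efficiently compute $w:\mathbb R^d\to[0,1]$ such that $Q(w<1)\le\alpha/10$ for every $Q$ that is $C$-tame for $G$, and $T=wR$ satisfies*

$$|T(q)|\le B^{\deg q+1}\|q\|_G\qquad(\deg q\le D).\tag{6}$$

*Proof.* Whiten $G$. Apply Lemma 3 to the convex hull of the sets $\{q:\deg q\le j,\ C^{j+1}\|q\|^2\le\alpha/20\}$ for $j\le D$. Every $p$ in the hull has $Q(p>1)\le Q(p^2)\le\alpha/20$. By (T1), $X$ can be chosen with $Q(X^c)\le\alpha/20$. Take $w=\mathbf 1_X\omega(p)$. □

The constant $B$ does not depend on $D$, so $D$ can be chosen afterwards by the next lemma.

**Lemma 5.** *Let $\varphi:\mathbb R^k\to[0,1]$ be continuous, and let $A,B,\zeta>0$. There are an integer $D$ and a polynomial $\psi\le\varphi$ of degree at most $D/2$ such that $T(\varphi(g)-\psi(g))\le\zeta$ for every measure $T$ satisfying (6) and every $k$-tuple $g$ of quadratics of $G$-norm at most $A$.*

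*Proof.* Put $\theta=1/(4ekAB^2)$ and $E_n(u)=\sum_{j\le n}(\theta|u|)^{2j}/(2j)!$. By (G1), $\||g|^{2j}\|_G\le(4jkA)^{2j}$. Hence $T(E_n(g))\le2B$ whenever $D\ge4n$.

A signed measure that integrates $\cosh(\theta|u|)$ absolutely has an analytic Fourier transform, so it vanishes if all its moments do. By Hahn–Banach, there is a polynomial $\psi_0$ with $|\varphi-\psi_0|\le\frac{\zeta}{8B}\cosh(\theta|u|)$ everywhere. For large $n$ this gives $|\varphi-\psi_0|\le\frac{\zeta}{4B}E_n$. Indeed, outside a fixed ball, one term of $E_n$ of degree above $\deg\psi_0$ suffices, and inside it $E_n$ converges uniformly. Take $\psi=\psi_0-\frac{\zeta}{4B}E_n$ and $D=4n$. □

### 4.2. Refining a Gaussian

**Lemma 6.** *For every $C_0$ there is $t_0$ such that the following holds for every constant $t$. Given $G$, we can compute a list of bounded size with $d^{O(1)}$ queries and operations. If $Q\le R$ has mass at least $\alpha$ and is $C_0$-tame for some $G^*$ with $\operatorname{dist}(G,G^*)\le t$, then the list contains a Gaussian within $t_0$ of $G^*$.*

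*Proof.* The constants $L,\lambda,c_1,\dots,c_4$ below do not depend on $t$.

*Step 1: approximation in operator norm.* Whiten $G$. Put $L=C_0\sqrt{10/\alpha}$, and let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to one on $[-L,L]$ and zero outside $[-2L,2L]$. By Lemma 2, $Q$ is tame for $\gamma$. Obtain $T$ from Lemma 4, with $D$ and $\psi$ from Lemma 5 for $A=e^t$ and $\zeta=\alpha/20$.

Let $b$ be the polynomial of degree at most $D$ with $T(q)=\gamma(bq)$ whenever $\deg q\le D$. Its norm is bounded by (6). Estimate it by $\hat b$, with $\|b-\hat b\|\le\xi$ for a small constant $\xi$. Let $V$ be spanned by the eigenvectors of $\gamma(\nabla\hat b\nabla\hat b^\top)$ with eigenvalue above $\xi^2$. By (G3), $\dim V$ is bounded.

Let $\bar T$ be obtained from $T$ by resampling the component in $V^\perp$ from a standard Gaussian. It also satisfies (6). Write an affine $a$ with $\|a\|_\gamma\le e^t$ as $a_V+v\cdot x$, where $v\perp V$ and $a_V$ depends only on the component in $V$. For $q=\psi(a)$ we have $\bar T(q)=T(\Pi q)$, where the orthogonal projection $\Pi$ averages along $v$. By (G3), $\|\hat b-\Pi\hat b\|\le\xi$. Thus $|T(q)-\bar T(q)|\le2\xi\|q\|$, and for small $\xi$,

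$$|T(\varphi(a))-\bar T(\varphi(a))|\le\alpha/10.\tag{7}$$

We apply (7) twice.

- Let $a=v\cdot x$ with $v\perp V$ and $|v|=1$. Then $\bar T(1-\varphi(a))\le\alpha/10$, so $Q(|a|\le2L)\ge0.7\alpha$. By (T2), $\|v\cdot x\|_{G^*}\le2LC_0$.
- Let $\|a\|_{G^*}=1$. By (T1), $T(\varphi(a))\ge0.8\alpha$, whereas $\bar T(\varphi(a))\le2L/|v|$. Hence $|v|\le3L/\alpha$.

By the triangle inequality, $\|a\|_{G^*}^2$ and $\|a_V\|_{G^*}^2+|v|^2$ therefore agree, for all affine $a$, up to a factor independent of $t$. The latter is the squared norm under the product of the $V$-marginal of $G^*$ with the standard Gaussian on $V^\perp$. The moment matrix of this marginal has bounded size and spectrum in $[e^{-t},e^t]$. So a grid of bounded size contains a Gaussian $G'$ with

$$c_1^{-1}M_{G'}\preceq M_{G^*}\preceq c_1M_{G'}.$$

*Step 2: approximation in Frobenius norm.* We run this step for every grid point and analyze it for $G'$. Whiten $G'$, and regard $\Psi=\bar x\bar x^\top-I$ and $\Psi^*=M_{G^*}-I$ as vectors. Since $\operatorname{dist}(G',G^*)$ is bounded, $|\Psi^*|^2\le n$ for an integer constant $n$. By (T1) and (2), $Q(\langle E,\Psi-\Psi^*\rangle^2)\le c_2$ for every unit vector $E$.

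Apply Lemma 3, with $Q(X^c)\le\alpha/4$, to

$$\mathcal C=\{\Psi^\top Y\Psi:\ 0\preceq Y\preceq(\lambda/n)I,\ \operatorname{tr}Y\le\lambda\},\qquad\lambda=\frac{\alpha}{8(c_2+1)}.$$

Every $p\in\mathcal C$ is nonnegative and has $Q(p)\le2c_2\lambda+2\lambda=\alpha/4$. Thus the resulting measure $T$ dominates a part of $Q$ of mass $\alpha/2$. Moreover, the $n$ largest eigenvalues of $T(\Psi\Psi^\top)$ average at most $3/\lambda$.

Estimate this matrix within one in operator norm, and let $S$ be the span of the top $n$ eigenvectors (the whole space if there are fewer). For a unit vector $E\perp S$,

$$\tfrac\alpha2\langle E,\Psi^*\rangle^2\le2(3/\lambda+2)+2c_2.$$

Hence a 1-net of the ball of radius $\sqrt n$ in $S$ yields a matrix within $c_3$ of $M_{G^*}$ in Frobenius norm. Clip its eigenvalues to $[1/c_1,c_1]$, which does not increase this distance. Then rescale its first row and column to make the corner entry one. The result is the moment matrix of a Gaussian, has spectrum in $[1/c_4,c_4]$, and is within $c_4$ of $M_{G^*}$. This bounds its distance to $G^*$ independently of $t$. □

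### 4.3. Annealing

**Lemma 7.** *For every $C$ there is a constant $t$ as follows. Given $\Lambda\ge2$, we can compute a list of fewer than $m$ Gaussians with $(d\Lambda)^{O(1)}$ queries and operations. Suppose that $Q\le P$ has mass at least $\alpha$ and is $C$-tame for $G^*=N(\mu,\Sigma)$, where*

$$|\mu|\le\Lambda,\qquad e^{-\Lambda}I\preceq\Sigma\preceq\Lambda I.\tag{8}$$

*Then some member of the list is within $t$ of $G^*$.*

*Proof.* Put $\eta=1/(100d\Lambda^2)$. Start at $\sigma=1$, multiply $\sigma^2$ by $1-\eta$ until $\sigma^2\le\eta e^{-\Lambda}$, and finish at $\sigma=0$. There are $(d\Lambda)^{O(1)}$ levels. The covariance of $G^*_\sigma$ is at least $\max\{\sigma^2,e^{-\Lambda}\}I$. So, in whitened coordinates, one step moves the mean by at most $\sqrt\eta\Lambda$ and the covariance by at most $\eta\Lambda\sqrt d$ in Frobenius norm. Consecutive $G^*_\sigma$ are thus within distance one. Also $G^*_1=\gamma$.

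Take $C_0$ from Lemma 2(b) and $t_0$ from Lemma 6. Call a candidate *good* if it is within $t_0$ of $G^*_\sigma$. By Lemma 2, $Q_\sigma$ is $C_1$-tame for every good candidate, for some constant $C_1$.

We claim that there is a constant $t_1$ as follows. If $\operatorname{dist}(G,G')>t_1$, a quadratic inequality splits space into one side for each, and any measure that is $C_1$-tame for one of them gives mass at most $\alpha'$ to the other's side. Fix a large constant $L$.

- Suppose that an affine $a$ has norm one under one Gaussian and at least $L^2$ under the other. Then $\{|a|\le L\}$ works, by (T1) and (T2).
- Otherwise whiten $G$. The spectrum of $M_{G'}$ lies in $[L^{-4},L^4]$, so $\|M_{G'}-I\|_F$ is large when $t_1$ is. Let $E$ be the unit vector along $M_{G'}-I$. The two means of $\bar x^\top E\bar x$ are far apart, and both variances are bounded by (2). Cut at the midpoint and apply (T1).

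Put $t=t_0+t_1+1$ and start from the list $\{\gamma\}$. At each new level, apply Lemma 6 to every member and pool the outputs. Greedily select candidates at pairwise distance above $t_1$. If fewer than $m$ are selected, they form the new list.

Otherwise, give each of the first $m$ selected candidates the intersection of its $m-1$ sides. These regions are disjoint, so one has $P_\sigma$-mass at most $\alpha/4$. A good candidate's region has mass at least $\alpha-m\alpha'=3\alpha/4$. Delete the candidate whose region has the smallest estimated mass, and repeat the selection.

No good candidate is ever deleted. By induction, each list therefore has a member within $t_0+t_1$ of the current $G^*_\sigma$, and hence within $t$ of the next. □

**Algorithm 1 (LCSPU).**

*Input:* positive examples, unlabeled examples, and $\pi$. *Output:* a classifier.

1. Whiten the data using the mean and covariance of the unlabeled examples.
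2. Compute the list of Lemma 7, with $\Lambda=C\log(2/\pi)$.
3. For each member $G$, compute its bins, and compute $w_G$ by Lemma 4 with $R=P$.
4. For $\tau=0,\varepsilon,\dots,1$, solve (5) within $\varepsilon$ to obtain $f_\tau$.
5. Return the set $\{f_\tau\ge\theta\}$, $\theta\in\{\varepsilon,2\varepsilon,\dots,1\}$, with the largest estimated F-measure.

## 5. Theoretical Analyses

### 5.1. F-Measure Analysis

**Theorem 8.** *For every $\varepsilon$ and $k$ there is a constant $C$ as follows. Let $U$ be an unknown nondegenerate Gaussian on $\mathbb R^d$, and let the labels be arbitrary, with known prior $\pi>0$. Algorithm 1 uses $d^C\log(2/\delta)$ positive examples, and $(d\log(2/\pi)\log(2/\delta))^C$ unlabeled examples and operations. With probability at least $1-\delta$, its output satisfies*

$$F(h)\ge\sup_{K\in\mathcal H}F(K)-O(\varepsilon).$$

The proof needs two lemmas on the geometry of rare sets.

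**Lemma 9.** *Let $\ell=\sum_i\big(a_i(y_i^2-1)+b_iy_i\big)$, where $y\sim\gamma$ and all $a_i\ge-1$. Let $s^2=\sum_i(2a_i^2+b_i^2)\ge1$. Then $\Pr(|\ell-x|\le1)\le C/s$ whenever $|x|\le s/32$, with $C$ absolute.*

*Proof.* By Fourier inversion, $\mathbb Ee^{-(\ell-x)^2}$ is a constant multiple of the integral of $\exp(z^2/4-zx+\sum_i\psi_i(z))$ along the imaginary axis, where

$$\psi_i(z)=\int_0^z\frac{2a_i^2w}{1-2a_iw}\,dw+\frac{b_i^2z^2}{2(1-2a_iz)}.$$

By conjugation it suffices to treat the upper half-plane, where the integrand is analytic. Move the contour to the segment of length $1/4$ leaving the origin at angle $75^\circ$, followed by a vertical ray.

On the segment, $z^2/(1-2a_iz)$ has argument in $[150^\circ,255^\circ]$ if $a_i\ge0$, and in $[120^\circ,150^\circ]$ if $a_i<0$. Its real part is thus at most $-1/4$ times its modulus. With $\rho=|z|$, this gives

$$\operatorname{Re}\psi_i(z)\le-\frac{(2a_i^2+b_i^2)\rho^2}{8(1+2s\rho)},\qquad\text{so}\qquad\sum_i\operatorname{Re}\psi_i(z)\le1-\frac{s\rho}{16}.$$

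The segment therefore contributes $O(1/s)$.

The bounds at $\rho=1/4$ persist on the ray. Put $v=1-2a_iz$. The first term of $\psi_i$ has real part $-a_i\operatorname{Re}z-\frac12\log|v|$, which does not increase along the ray. For the second term, the case $a_i=0$ is immediate, and otherwise $z^2/v=(v^{-1}-2+v)/(4a_i^2)$. If $\operatorname{Re}v\ge0$, the real part of this does not increase. If $\operatorname{Re}v<0$, it is at most $-\operatorname{Re}z/(2a_i)\le-1/(32s)$, which suffices. Thanks to the factor $e^{z^2/4}$, the ray contributes $O(e^{-s/128})$. □

**Lemma 10.** *There is a constant $C$ such that, with $\Lambda=C\log(2/\pi)$, the following holds. Let $K\in\mathcal H$ satisfy $\varepsilon\pi\le\gamma(K)\le\pi/\varepsilon$. There are at most $2^k$ disjoint sets*

$$K_j=\{g_{j1}>0,\dots,g_{jk}>0\}\subseteq K$$

*defined by quadratics, together with measures $Q_j\le P$, Gaussians $G_j$ and numbers $\kappa_j$, such that $\sum_j|Q_j|\ge P(K)-10\varepsilon$ and:*

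*(a) $Q_j$ is $C$-tame for $G_j$, the Gaussian $G_j$ satisfies (8), and $e^{-\kappa_j}\le\Lambda\pi$;*

*(b) $g_{ji}\ge1/C$ and $|\ell_{G_j}-\kappa_j|\le C$ hold $Q_j$-almost everywhere;*

*(c) for each $i$, either $g_{ji}$ or $g_{ji}-(\ell_{G_j}-\kappa_j)$ has $G_j$-norm at most $C$.*

*Proof.* Unused constraints are set to the constant one. The formula for the Gaussian divergence shows that (8) holds whenever $\mathrm{KL}(G\|\gamma)=O(\log(2/\pi))$.

*Functions of halfspaces.* Let $K_j$ run over the open cells of the arrangement that lie in $K$ and have $P$-mass at least $\alpha$. Let $\nu$ be $\gamma$ conditioned on $K_j$. It is the product of a log-concave law of dimension at most $k$ and a standard Gaussian, and $P|_{K_j}\le\nu/\varepsilon$.

Let $G_j$ have the mean and covariance of $\nu$, and put $\kappa_j=-\log\gamma(K_j)$. Then $\mathrm{KL}(G_j\|\gamma)\le\mathrm{KL}(\nu\|\gamma)=\kappa_j\le\log(1/(\alpha\pi))$. Normalize the affine constraints of the cell to have $G_j$-norm one. By (G4) and Markov's inequality, after discarding $P$-mass $\alpha$, all constraints exceed $1/C$ and $1/C\le d\nu/dG_j\le C$. The rest is $Q_j$. It is at most a constant times $G_j$, hence tame, and (a)–(c) follow.

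*Quadratic sets.* Let $K=\{q\ge0\}$ with $q\ne0$. We proceed in five steps.

*Step 1: tilting.* If $\gamma(q)\ge0$, put $\lambda=0$. Otherwise let $\lambda>0$ minimize $\gamma(e^{\lambda q})$. A minimizer exists because $q$ takes positive values, so the integral diverges at the right end of its domain. Let $G\propto e^{\lambda q}\gamma$ and $\ell=\lambda q$. Then $G(\ell)=0$ and $\ell_G=\ell+\kappa$, where $\kappa=\mathrm{KL}(G\|\gamma)$. With $Z=G(e^{-\ell}\mathbf 1_K)\le1$, we have $\gamma(K)=e^{-\kappa}Z$. Hence

$$\kappa\le\log\frac1{\varepsilon\pi},\qquad e^{-\kappa}\le\frac{\pi}{\varepsilon Z},\qquad P|_K\le\frac{e^{-\ell}}{\varepsilon Z}\,G.\tag{9}$$

Write $G=N(\mu,\Sigma)$ and $s=\|\ell\|_G$. Then $s^2=\frac12\|\Sigma-I\|_F^2+\mu^\top\Sigma\mu\le C(1+\kappa)^2$.

Let $s_0$ be a constant large enough for Steps 2 and 3. If $s\le s_0$, then (G1) gives $Z\ge c$, so $P|_K\le CG$. One piece suffices, with Gaussian $G$, number $\kappa$ and constraint $q/\|q\|_G$. Property (b) holds after discarding mass $\varepsilon$, by (G2) and Chebyshev's inequality.

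Assume now that $s>s_0$, and whiten $G$. The Hessian of $\ell$ becomes $\Sigma-I$. After a rotation, $\ell$ thus has the form in Lemma 9 with $a_i\ge-1/2$.

*Step 2: the positives lie in a shell.* Put $S_L=\{0\le\ell\le L\}$ and $\mathcal L\ell=\sum_i(\partial_i^2\ell-y_i\partial_i\ell)$. For $\varphi\ge0$, integrate $\nabla\min\{\max\{\ell,0\},L\}$ by parts against $\varphi\nabla\ell$. This gives

$$G(\varphi\mathbf 1_{S_L}|\nabla\ell|^2)\le L\,G\big(|\nabla\varphi||\nabla\ell|+\varphi|\mathcal L\ell|\big)\le2Ls\big(\|\nabla\varphi\|+\|\varphi\|\big).\tag{10}$$

By (G1), the events $\ell\le0$ and $\ell\ge1$ both have probability at least $c$. So (G3) gives $G(\mathbf 1_{S_1}|\nabla\ell|)\ge c$. Cauchy–Schwarz and (10) with $\varphi=1$ give $G(S_1)\ge c/s$. Therefore $Z\ge c/s$, and (9) yields

$$P|_K\le Cse^{-\ell}G,\qquad e^{-\kappa}\le Cs\pi\le\Lambda\pi.$$

Lemma 9 now gives $P(\ell>L)\le Ce^{-L}+Cse^{-s/32}\le\varepsilon$ for a large constant $L$.

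Let $r$ be a quadratic of norm one, and let $c_0$ be a small absolute constant. Under either Gaussian proportional to $e^{\pm c_0r}G$, the mean of $\ell$ is $O(c_0s)$, its variance is $(1+O(c_0))s^2$, and its whitened coefficients satisfy $a_i\ge-1$. By Lemma 9, both Gaussians give mass $O(L/s)$ to $S_L$. Since $r^2\le C\cosh(c_0r)$, we obtain, by scaling,

$$P(r^2\mathbf 1_{S_L})\le C\|r\|^2\quad\text{for every quadratic }r.\tag{11}$$

*Step 3: the gradient is large.* Fix a small constant $\theta$. Split $\ell=\ell_1+\ell_2$, where $\ell_1$ collects the coordinates with $|a_i|\ge\theta s$. These have $a_i>0$, since we may take $s_0>1/\theta$. Let $s_2=\|\ell_2\|$.

If $s_2^2\ge\theta s^2$, then $|\nabla\ell_2|^2$ has mean at least $s_2^2$ and variance at most $16\theta s_2^4$. By (11), $|\nabla\ell|^2\ge\theta s^2/2$ on $S_L$, outside $P$-mass $C\theta$.

If $s_2^2<\theta s^2$, then (11) gives $\ell_1\ge-s/4$ on $S_L$, outside $P$-mass $C\theta$. Summing over the coordinates of $\ell_1$,

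$$\ell_1=\sum\frac{(\partial_i\ell)^2}{4a_i}-\sum\Big(a_i+\frac{b_i^2}{4a_i}\Big)\le\frac{|\nabla\ell|^2}{4\theta s}-\frac s2,$$

because $(a_i+b_i^2/4a_i)^2\ge(2a_i^2+b_i^2)/2$. So $|\nabla\ell|^2\ge\theta s^2$ there.

We may thus discard mass $\varepsilon$ and assume $|\nabla\ell|\ge\beta s$ for a constant $\beta>0$. By (10) for a thinner shell, we may discard a further $\varepsilon$ and assume $\ell\ge1/C$. Call the remaining part of $P|_{S_L}$ the measure $Q^\circ$. It satisfies

$$Q^\circ\le CsG,\qquad Q^\circ\le(C/s)\mathbf 1_{S_L}|\nabla\ell|^2G.\tag{12}$$

Taking $\varphi=p^2$ in (10), and using (G1) and (G3), proves (T1) for $Q^\circ$ and $G$.

*Step 4: concentration near a hyperplane makes $\ell$ nearly factor.* Say that an affine $a$ with $|\nabla a|=1$ *concentrates on $Q$ at width $u$* if $Q(|a|\le u)>\alpha'$. We claim that if this holds for $Q^\circ$ with $u\le1$, then

$$u\ge c/s,\qquad\|a\|\le C,\qquad\ell=aa'+r_a,\qquad\|a'\|\le Cs,\qquad\|r_a\|\le Cus,\tag{13}$$

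where $a'$ is affine and $r_a$ is quadratic.

The first two bounds follow from (12) and (T1). Rotate so that $a$ is $y_1$ minus a constant. Let $r_a$ be the restriction of $\ell$ to $\{a=0\}$, viewed as a function of the other coordinates. This defines $a'$, and $\|a'\|\le Cs$. Since $|r_a|\le L+|a||a'|$ on the shell, (T1) gives a constant $C'\ge1$ with

$$Q^\circ(|a|\le u,\ |r_a|\le C'us)\ge\alpha'/2.$$

Apply (12) and the first inequality of (10) to $\varphi=\omega(|a|/u)\,\omega(|r_a|/(C'us))$. We have $|\nabla\varphi|\le(1+|\nabla r_a|/s)/u$, and the support of $\varphi$ confines $y_1$ to a bounded interval of length $4u$. Cauchy–Schwarz in the other coordinates gives

$$\alpha'/2\le C\,G(|r_a|\le2C'us)^{1/2}.$$

By (G2), $\|r_a\|\le Cus$, which proves (13).

*Step 5: the pieces.* Let $u_0$ be a small constant. The constants $c,C$ in this step do not depend on $u_0$, although the final tameness constant does. If nothing concentrates on $Q^\circ$ at width $u_0$, then $Q^\circ$ is tame for $G$. We are then done with one piece and the constraint $\ell$.

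Otherwise let $a_0$ concentrate at width $u_0$. By (13) and (T1), after discarding mass $\varepsilon$ we have $|a_0|\le C$ and $|a_0a_0'|,|\nabla r_{a_0}|\le Cu_0s$. Differentiating (13) gives

$$\nabla\ell=a'\nabla a+a\nabla a'+\nabla r_a.\tag{14}$$

Since $|\nabla\ell|\ge\beta s$, it follows that $\max\{|a_0|,|a_0'|/s\}\ge c$. So the measure splits into two parts. On the first, $|a_0|\le Cu_0$. On the second, $|a_0|\ge c$ and $|a_0'|\le Cu_0s$, and (14) forces $|\nabla a_0'|\ge cs$. The constraints $\pm(a_0^2-c^2/4)$ separate the parts with a constant margin. Together with $\ell$, they define $K_1$ and $K_2$.

Discard a part if its mass is at most $\alpha'$. Each remaining part $Q$ lies in a slab $\{|b|\le v\}$, where $|\nabla b|=1$ and $v=Cu_0$.

Any $a$ that concentrates on $Q$ at width $v$ satisfies $\|a\mp b\|\le Cv$ for one sign. To see this, use (13) and (T1) to choose a point $y$ of the part at which

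- $|a|,|b|\le v$ and $|\nabla r_a|,|\nabla r_b|\le Cvs$;
- $|(\nabla a\mp\nabla b)\cdot y|\le C|\nabla a\mp\nabla b|$ for both signs.

By (14), the direction of $\nabla\ell(y)$ is within $Cv$ of both $\pm\nabla a$ and $\pm\nabla b$. This bounds the linear part of $a\mp b$, and evaluation at $y$ bounds its constant term. In particular, two affine functions with orthogonal gradients cannot both concentrate on $Q$ at width $v$.

Let $u^*\in[c/s,v]$ be the infimum of the widths of concentration on $Q$. Choose $a$ concentrating at a width $u\le\min\{2u^*,v\}$. After discarding mass $\varepsilon$, (T1) gives $|a|\le Cv$, $|\nabla r_a|\le Cvs$ and $|r_a|\le Cus$. By (14), $|a'|\ge\beta s/2$. Consequently

$$|a|=|\ell-r_a|/|a'|\le Cu.$$

Call the remaining measure $Q_j$. Let $G_j$ be the Gaussian under which $a\sim N(0,u^2)$ and the orthogonal coordinates $y'$ are independent and standard.

For (T1), expand a polynomial in Hermite polynomials of $a/u$, which is bounded on the piece. Then apply (T1) for $G$ to the coefficients, which are polynomials in $y'$.

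For (T2), let $g=\rho a/u+w\cdot y'+\text{const}$ with $\rho^2+|w|^2=1$, and put $\rho_0=v/(4C)$. If $|\rho|\le\rho_0$, then $|g|\le v/4$ confines the piece to a slab of width $v$ whose normal is orthogonal to $\nabla a$. If $|\rho|>\rho_0$, then $\{|g|\le\rho_0/3\}$ is a slab of width at most $u/3<u^*$. Either slab has mass at most $\alpha'$.

Finally, with $y_1=\nabla a\cdot y$,

$$\ell_{G_j}=\kappa+\log(1/u)+\ell+\tfrac12(y_1^2-a^2/u^2).$$

The last term is bounded on the piece and in $G_j$-norm. So $\kappa_j=\kappa+\log(1/u)$ satisfies (a)–(c). Condition (8) persists because $c/s\le u\le1$ and the whitened mean has moved by at most $C$. □

*Proof of Theorem 8, given queries.* Fix $K\in\mathcal H$. We may assume $F(K)\ge2\varepsilon$, which by (1) implies $\varepsilon\pi\le\gamma(K)\le\pi/\varepsilon$. Apply Lemma 10, keep its constant $C$ fixed, and drop the pieces of mass below $\alpha$.

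For each remaining piece, Lemma 7 supplies a listed $G$ at bounded distance from $G_j$. By Lemma 2, $Q_j$ is tame for $G$, and $|\ell_G-\kappa_j|\le C'$ outside $Q_j$-mass $\alpha$. Put $\Delta=1/(2C)$. Boundedly many bins meet this range. For small $\beta_0$, those of estimated mass below $\beta_0$ carry total mass at most $\alpha$. The others satisfy (3) for large $A_0$. Here the lower bound follows from $e^{-\kappa_j}\le\Lambda\pi$, and the upper bound from $P(\ell_G\ge y)\le e^{-y}/\pi$.

Fix one of these kept bins. By (c) and Lemma 2, each $g_{ji}$ is a quadratic of bounded $G$-norm, possibly plus $\ell_G-\kappa_j$. In the latter case, replace $\ell_G$ by its lower endpoint on the bin. We obtain quadratics $\tilde g_i$ of bounded norm with $g_{ji}-\Delta\le\tilde g_i\le g_{ji}$ on the bin. Let

$$\varphi(u)=\prod_i\min\{1,\max\{2Cu_i,0\}\}.$$

On the bin, $\varphi(\tilde g)\le\mathbf 1_{K_j}$, and $\varphi(\tilde g)=1$ holds $Q_j$-almost everywhere.

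Take $\psi$ and $D$ from Lemma 5. Summing over the pieces and their bins, put

$$f^*=\sum w_G\mathbf 1_B\,\psi(\tilde g),\qquad\varphi^*=\sum w_G\mathbf 1_B\,\varphi(\tilde g).$$

For large $A_1$, $f^*$ has the form (4). Since the $K_j$ are disjoint, $f^*\le\varphi^*\le\mathbf 1_K$. Lemma 4 gives $P(\varphi^*)\ge P(K)-O(\varepsilon)$. Choosing $\zeta$ small relative to the bounded number of terms gives $P(\varphi^*-f^*)\le\varepsilon$. Thus the value of (5) is at least $P(K)-\tau\gamma(K)/\pi-O(\varepsilon)$.

Take the grid value $\tau\in[F(K)/2-\varepsilon,F(K)/2]$. By (1), the last expression is at least $\tau-O(\varepsilon)$. The average of $\mathbf 1\{f_\tau\ge\theta\}$ over the thresholds lies between $\min\{f_\tau,1\}-\varepsilon$ and $\max\{f_\tau,0\}$. Hence one candidate $h$ has $P(h)-\tau\gamma(h)/\pi\ge\tau-O(\varepsilon)$. It satisfies $F(h)\ge2\tau-O(\varepsilon)\ge F(K)-O(\varepsilon)$. □

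The cost ratio used in this proof is about $(2-F(K))/F(K)$, as in [7]. It does not grow with the imbalance, which is absorbed by the local Gaussians.

### 5.2. Computational Complexity Analysis

We complete the proof of Theorem 8 by accounting for the resources.

*Positive examples.* Pair each positive example with an independent $z\sim\gamma$. As a function of $(x,z)$, every possible query has a subgraph described by boundedly many polynomial inequalities of bounded degree. These subgraphs form a class of VC dimension $v=d^{O(1)}$. For such a class, $n$ examples give uniform error $O(\sqrt{(v+\log(2/\delta))/n})$ with probability $1-\delta/3$ [28]. So a single sample of size $d^{O(1)}\log(2/\delta)$ answers all queries, including adaptive ones, regardless of the number of levels.

*Operations.* Let $\bar G$ be the uniform mixture of the list. By (3), $d\gamma/(\pi\,d\bar G)=O(\log(2/\pi))$ on every kept bin. The functions (4) are bounded by $d^{O(1)}$ and are $d^{O(1)}$-Lipschitz in their Hermite coefficients. Importance sampling from $\bar G$ therefore estimates the second term of (5) uniformly, and also $\gamma(h)/\pi$ for the final candidates, within the stated budget. Projected subgradient ascent solves the estimated problem in polynomially many steps. Lemmas 4 and 7 cover the remaining work.

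*Unlabeled examples.* Let $\xi=d^{-C}$ be much smaller than the query tolerance, and let $\hat U$ be the Gaussian fitted to the unlabeled sample. In coordinates that whiten $U$, take a ball of squared radius $O(d+\log(1/(\xi\pi)))$. With the stated sample size and probability $1-\delta/3$, we have $|\log(dU/d\hat U)|\le\xi$ on the ball, and both measures give mass at most $\xi\pi$ to its complement.

Hence $P'=\min\{P,\hat U/\pi\}$ differs from $P$ by mass $O(\xi)$, so the positive sample also answers queries to $P'$. The F-measures for $(P,U)$ and $(P',\hat U)$ differ by $O(\xi)$ for every classifier. Applying Section 5.1 to $(P',\hat U)$ finishes the proof. □

### 5.3. Hardness for Cubic Classifiers

In learning parity with noise (LPN), $S\subseteq[n]$ is a uniformly random secret. A sample is $(a,b)$, where $a$ is uniform in $\{\pm1\}^n$ and $b$ is $\prod_{i\in S}a_i$, flipped with probability $\eta$. We assume that, for every constant $\eta\in(0,1/2)$, no non-uniform algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes such samples from uniform ones with constant advantage. The best known running time is $2^{O(n/\log n)}$ [29]. The assumption is made in the learner's model of computation.

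**Theorem 11.** *Under this assumption, for every $\varepsilon\in(0,1/2)$, no PU learner has both of the following properties:*

*(a) it and its output classifier run in time polynomial in $d$ and $\log(2/\pi)$;*

*(b) whenever $U=\gamma$ and some set $\{q\ge0\}$ with $\deg q\le3$ has F-measure at least $1-\varepsilon$, the learner, given $\pi$, attains F-measure at least $\varepsilon$ with probability $2/3$.*

*Proof.* Choose a constant $t$ with $2^{-t}\le\varepsilon^2/8$, and put $\eta=\varepsilon/(4t)$ and $N=t(n+1)+1$. For $u=(u_0,\dots,u_{N-1})\in\{\pm1\}^N$, read $u_0\cdot(u_1,\dots,u_{N-1})$ as $t$ pairs $(a^j,b^j)$.

*Step 1: parity as one linear equation.* Interpolate $(-1)^i$ at the integers within $C\sqrt n$ of $|S|/2$, and evaluate the interpolant at the number of negative entries of $a$ in $S$. This gives an integer-valued polynomial $p(a)$ of degree $O(\sqrt n)$ and magnitude $n^{O(\sqrt n)}$. For large $C$ it equals the parity with probability at least $1-\eta$.

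Let $W(u)=\sum_j(p(a^j)-b^j)^2$. It vanishes with probability at least $1-\varepsilon/2$ on LPN samples, and at most $2^{-t}$ on uniform ones. It is an even function of $u$, of degree at most $D-4$ for some even $D=\Theta(\sqrt n)$. Padding monomials by $u_0u_1u_0u_1$ and by powers of $u_0^2$, we can write

$$W(u)=\langle w,u^{\otimes D}\rangle,\qquad|w|\le n^{O(\sqrt n)}.$$

Here and below, tensors are indexed only by words whose first two letters differ.

*Step 2: a cubic form whose maximizers encode $u^{\otimes D}$.* Let $x=(x^1,\dots,x^D)$, where $x^j$ is a tensor of order $j$ over $\mathbb R^N$. The total dimension is $d=\Theta(N^D)=2^{\Theta(\sqrt n\log n)}$. Define

$$q(x)=\sum_{j<D}\langle x^{j+1},x^j\otimes x^1\rangle,\qquad\mu=\max_{|x|=1}q(x),\qquad u(x)=\operatorname{sign}(x^1).$$

We claim that if $|x|=1$, $q(x)\ge\mu-\xi$ and $\xi\le d^{-C}$, then

$$|x^D-\rho\,u(x)^{\otimes D}|\le d^{O(1)}\sqrt\xi\quad\text{for some }\rho\ge d^{-O(1)}.\tag{15}$$

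Put $r_j=|x^j|$, $v=x^1/r_1$ and $\theta=\sqrt{1-1/N}$. The off-diagonal part of $v\otimes v$ has squared norm $1-\sum v_i^4=\theta^2-\sum(v_i^2-1/N)^2$. Hence

$$q(x)\le f(r):=r_1\Big(\theta r_1r_2+\sum_{2\le j<D}r_jr_{j+1}\Big),$$

and equality is attainable for every $r\ge0$. Thus $\mu=\max_{|r|=1}f(r)\in[1/4,1]$, and $r_1\ge1/5$.

The function $\mu|r|^3-f(r)$ is nonnegative, has bounded Hessian near the sphere, and is at most $\xi$ at our point. Its gradient there is therefore $O(\sqrt\xi)$. This gives $3\mu r_{j+1}\ge\theta r_1r_j-O(\sqrt\xi)$, and so $r_j\ge40^{-j}\ge1/d$ for all $j$ and large $n$.

Now $f(r)-q(x)\le\xi$ is a sum of nonnegative deficits, one for each $j$. Hence $v$ is within $d^{O(1)}\sqrt\xi$ of $u(x)/\sqrt N$, and the direction of $x^{j+1}$ is within $d^{O(1)}\sqrt\xi$ of that of $x^j\otimes x^1$. Summing over $j$ proves (15).

*Step 3: the Gaussian tail selects the maximizers.* Let $L$ be a large fixed power of $d$. Let $K_0=\{q\ge\mu L^3\}$, and let $\nu$ be $\gamma$ conditioned on $K_0$. Points of $K_0$ have norm at least $L$. The set contains a ball of radius $c/L$ about $L+1/L$ times a maximizer. Hence $\gamma(K_0)\ge e^{-L^2/2}(Ld)^{-O(d)}$. The chi-square tail bound then gives $|x|^2\le L^2+d^2$ with $\nu$-probability $1-o(1)$.

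On this event, the excess $E=q(x)-\mu L^3$ is at most $2Ld^2$, and (15) applies to $x/|x|$ with $\xi=2d^2/L^2$. So there is a constant $C_1$, independent of the exponent of $L$, such that

$$|\langle w,x^D\rangle|\le d^{C_1}\ \text{ if }W(u(x))=0,\qquad|\langle w,x^D\rangle|\ge Ld^{-C_1}-d^{C_1}\ \text{ otherwise}.$$

Also $\nu(E\le1)=o(1)$. Indeed, given its direction, $|x|^2$ is a chi-square variable conditioned to exceed a threshold $L_0^2$, and its conditional density is at most $1/2$. On the event above, $E\ge(L/8)(|x|^2-L_0^2)$.

Take $L\ge d^{4C_1+3}$ and define the cubic classifier

$$K=\{q(x)-\mu L^3\ge d^{-2C_1}\langle w,x^D\rangle^2\}\subseteq K_0.$$

It agrees with $\{W(u(x))=0\}$ outside $\nu$-mass $o(1)$.

*Step 4: the reduction.* A sign vector acts on $x$ by multiplying each coordinate by the signs of the letters in its word. This action preserves $q$ and $\gamma$. Under $\nu$, therefore, $u(x)$ is uniform and independent of the normalized point obtained by applying $u(x)$ to $x$.

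To make a positive example, draw a normalized point. Then apply the vector $u$ formed from a random $u_0$ and $t$ fresh input samples. The resulting law satisfies $P\le2^t\nu$, and $P=\nu$ if the inputs are uniform. Thus $\pi=2^{-t}\gamma(K_0)$, rounded down by a factor $1-o(1)$, is a valid prior, and $\log(1/\pi)=d^{O(1)}$.

For LPN inputs, $P(K)\ge1-\varepsilon/2-o(1)$ and $\gamma(K)\le(1+o(1))\pi$. So $F(K)\ge1-\varepsilon$ for large $n$. If the learner returns $h$ with $F(h)\ge\varepsilon$, then (1) gives

$$P(h)\ge\varepsilon/2,\qquad\nu(h)\le\gamma(h)/\gamma(K_0)\le2^{1-t}/\varepsilon\le\varepsilon/4.$$

For uniform inputs, $P(h)=\nu(h)$. Estimating both quantities on fresh examples distinguishes the two cases with constant advantage.

The normalized points, the unlabeled examples and $\pi$ do not depend on $S$, so they can be fixed as advice by averaging. The total time is $d^{O(1)}=2^{O(\sqrt n\log n)}$, contradicting the assumption. □

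In these instances the negative distribution is exponentially close to $\gamma$. The theorem therefore holds even if the learner also receives negative examples. The obstacle is the rarity of the class.

## 6. Conclusion

For Gaussian features and arbitrary labels, PU learning can compete in F-measure with every quadratic classifier at a cost only polylogarithmic in the imbalance. The number of positive examples does not depend on the imbalance at all. Under subexponential LPN, this fails for every degree from three on.

The result is theoretical. The exponent in Theorem 8 depends on $\varepsilon$ and $k$, and we give no explicit bound on it. The output is piecewise polynomial and need not belong to $\mathcal H$, and the prior must be known. Obtaining a practical exponent and extending the guarantee beyond Gaussian populations remain open.
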